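# Robust Interactive Learning with Arbitrary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, class-conditional queries reduce the cost of learning exponentially. At noise rate $\eta$, Balcan and Hanneke showed that they save only a factor of $\eta$ over passive learning. We ask whether any other type of query does better, and we answer this for all types at once. Suppose a query may be any yes/no question about the labeled data that takes $\lambda^d$ bits to pose, where $d\ge\log_2(1/\epsilon)$ is the VC dimension. We show that the best query language needs $\tilde\Theta\big(d\eta^2/(\lambda\epsilon^2)+d\eta/\epsilon\big)$ queries on its hardest class until $\lambda$ reaches order $1/\epsilon$, where the complexity drops to $\tilde\Theta(d)$. In particular, class-conditional queries are optimal up to logarithmic factors among all queries of length $2^{O(d)}$. We also give nearly tight lower bounds for short queries under bounded noise and Tsybakov noise.

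## 1 Introduction

An expert who can label examples can usually answer other questions about them too. Shown a page of images, she can point to a house, count the houses, or say which of two proposed labelings is better. A long line of work studies what a learner gains from such questions, including class-conditional queries (Balcan and Hanneke, 2012), comparisons (Kane et al., 2017), region queries (Kontonis, Ma, and Tzamos, 2024a), and threshold statistical queries (Kontonis, Ma, and Tzamos, 2024b). In the realizable case the gains are often exponential.

These gains have not carried over to agnostic learning. A class-conditional query asks for an example with a given label within a given set. Balcan and Hanneke (2012) proved that reaching excess error $\epsilon$ at noise rate $\eta$ takes $\tilde\Theta(d\eta^2/\epsilon^2)$ such queries, against $\tilde\Theta(d\eta/\epsilon^2)$ random examples. Kontonis et al. (2024b) designed threshold statistical queries to withstand noise. They obtained exponential savings for halfspaces under Massart noise, and an agnostic lower bound of order $1/\epsilon$ by a reduction from distributed learning (see Kane et al., 2019).

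Each of these lower bounds concerns one type of query, so one may hope that a better query remains to be found. Some restriction is needed to make this hope meaningful. With unrestricted binary queries (Kulkarni, Mitter, and Tsitsiklis, 1993), the learner can hand the expert an $\epsilon$-cover of the class and ask for its best member, which leaves all of the learning to the expert.

We restrict only the number of bits needed to pose a question. A *query language of length $L$* is any set of $2^L$ yes/no questions about the labeled data. Like class-conditional queries, it should serve every hypothesis class. Kontonis et al. (2024a) studied a related trade-off for region queries in the realizable case.

**Our Results.** We determine the power of the best query language in the presence of noise.

1. In the agnostic case, with $L=\lambda^d$ and $d\ge\log_2(1/\epsilon)$, the optimal query complexity is $\tilde\Theta\big(d\eta^2/(\lambda\epsilon^2)+d\eta/\epsilon\big)$ for $\lambda\le c/\epsilon$, and $\tilde\Theta(d)$ for $\lambda\ge C/\epsilon$. It is attained by class-conditional queries followed by one multiple-choice question.
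2. There is a single class on which $\Omega(d\eta^2/\epsilon^2)$ queries are needed even if each query is an arbitrary circuit of size $2^d$, designed for that class. For threshold statistical queries, we raise the worst-case lower bound from order $1/\epsilon$ to $d\eta^2/\epsilon^{2-O(1/d)}$.
3. Under bounded noise, no short query improves on class-conditional queries in the worst case by more than logarithmic factors. Under Tsybakov noise, the same is true of plain label requests.
4. For decision stumps under the uniform distribution with random classification noise, short queries that inspect few features save at most a factor $2\ln2+o(1)$ over passive learning.

Our lower bounds build on ideas from nearest neighbor search. Andoni, Indyk, and Pătraşcu (2006) and Panigrahy, Talwar, and Wieder (2010) proved asymmetric communication bounds for that problem, and the unbiased case of our Lemma 5 is essentially known from their work. Discarding large likelihood ratios and taking a union bound over transcripts follows Panigrahy et al. The one-way version of the problem is the oblivious relay channel of Sanderovich et al. (2008). To obtain the learning results we use sparse classes, whose size is nearly the largest that their VC dimension and separation permit. We also handle learners that output arbitrary classifiers and experts that inspect the class, and we give the matching algorithm.

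Overall, the factor $\eta$ found by Balcan and Hanneke is the limit for every general-purpose query of moderate length. Exponential savings return only when a question is about as long as an $\epsilon$-cover of the class.

## 2 Formal Setting

The instance space is $\mathcal X=\{0,1,2,\dots\}$, except in Section 5, and the label space is $\mathcal Y=\{0,1\}$. A pool $(x_1,y_1),\dots,(x_n,y_n)$ is drawn i.i.d. from a target distribution $\mathcal D_{XY}$. The learner sees $U=(x_1,\dots,x_n)$ and knows a hypothesis class $\mathbb C$. We write $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$, and $\mathrm{err}_U(h)$ for the error rate on the pool. The family $\mathrm{Agnostic}(\mathbb C,\eta)$ consists of the distributions with $\inf_{h\in\mathbb C}\mathrm{err}(h)\le\eta$. The letters $c,C$ denote positive universal constants, which may change between statements.

**Definition 1.** A *query language* consists of a pool size $n$ and a finite set $\mathcal Q$ of maps $(\mathcal X\times\mathcal Y)^n\to\{0,1\}$. Its *length* is $\log_2|\mathcal Q|$. The learner adaptively chooses members of $\mathcal Q$ and receives their values on the labeled pool.

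For a family $\mathbb D$ of distributions, $\mathrm{QC}_{\mathcal Q}(\epsilon,\mathbb C,\mathbb D)$ is the least $q$ for which some algorithm makes at most $q$ queries and, for every distribution in $\mathbb D$, returns with probability at least $2/3$ a classifier $\hat h$ with $\mathrm{err}(\hat h)\le\inf_{h\in\mathbb C}\mathrm{err}(h)+\epsilon$. Finally,
$$\mathrm{QC}^*(L,d,\eta,\epsilon)=\min_{\mathcal Q\text{ of length}\le L}\ \ \sup_{\mathbb C:\ \mathrm{VC}(\mathbb C)\le d}\ \mathrm{QC}_{\mathcal Q}(\epsilon,\mathbb C,\mathrm{Agnostic}(\mathbb C,\eta)).$$

The algorithm may be randomized, may depend on $\mathbb C$, and may return a classifier outside $\mathbb C$. We do not restrict the pool size or either party's computation.

A question with a $b$-bit answer counts as $b$ queries. Label requests have length $\log_2n$. The questions "does the subset $S$ of the pool contain an example with label $\ell$?" have length at most $n+1$. Bisection locates such an example with $\lceil\log_2n\rceil$ more of them, so we refer to these questions as class-conditional queries.

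## 3 The General Agnostic Case

Our main result covers every length from that of class-conditional queries upward, apart from a constant-factor window in $\lambda$.

**Theorem 2.** *Let $\eta<1/2$, $0<\epsilon\le c\eta$, $d\ge\log_2(1/\epsilon)$ and $L\ge Cd/\epsilon^2$, and put $\lambda=L^{1/d}$. Then*
$$\mathrm{QC}^*(L,d,\eta,\epsilon)=\begin{cases}\tilde\Theta\left(\dfrac{d\eta^2}{\lambda\epsilon^2}+\dfrac{d\eta}{\epsilon}\right)&\text{if }\lambda\le c/\epsilon,\\[3mm] \tilde\Theta(d)&\text{if }\lambda\ge C/\epsilon.\end{cases}$$
*The lower bounds hide only constants. The upper bounds hide a factor $O(\log^2(d/\epsilon))$.*

Every length polynomial in $d$ and $1/\epsilon$ has $\lambda=O(1)$, and so costs $\Omega(d\eta^2/\epsilon^2)$ queries. Saving a further factor $\lambda$ takes questions of length $\Omega(\lambda)^d$. The savings stop at $\lambda=\eta/\epsilon$, and the complexity stays at $d\eta/\epsilon$ until it collapses at $\lambda$ of order $1/\epsilon$.

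### 3.1 Proof of the Lower Bound

We prove the following bound, which does not assume $d\ge\log_2(1/\epsilon)$.

**Theorem 3.** *Let $d,L\ge1$, $\eta<1/2$ and $0<\epsilon\le c\eta$. If $\lambda_+=(L/\epsilon^6)^{1/d}$ is at most $c/\epsilon$, then*
$$\mathrm{QC}^*(L,d,\eta,\epsilon)=\Omega\left(\frac{d\eta^2}{\lambda_+\epsilon^2}+\frac{d\eta}{\epsilon}\right).$$

The idea is that an expert who does not know the class cannot tell signal from noise, so most of each bit she sends describes the noise. If the class is random and much larger than $L$, the questions tell her too little about it to change this. We make this precise through a game.

**The identification game.** Fix integers $N,M$ and parameters $p\in(0,1/2]$ and $\alpha\in(0,1/2)$. Throughout the paper, $\gamma=1-2\alpha$. Let $\mu=\mathrm{Bernoulli}(p)^N$. Draw independently $H=(h_1,\dots,h_M)\sim\mu^M$, a uniform index $J\in[M]$, and $\xi\sim\mathrm{Bernoulli}(\alpha)^N$. Let $Z=h_J\oplus\xi$.

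A player knows $H$, adaptively asks $q\ge1$ yes/no queries, and wins if it then guesses $J$. The queries come from a fixed set of at most $2^L$ deterministic procedures, where $L\ge1$. Each procedure is given $Z$ and may adaptively read at most $T$ of the vectors $h_j$. Until Section 5 we use only $T=0$, where a query is a function of $Z$.

Let $P_h$ be the law of $h\oplus\xi$, and let $P=\mathbb E_{h\sim\mu}P_h$. For nonempty $A\subseteq\{0,1\}^N$ put $\Lambda_A(h)=P_h(A)/P(A)$, so that $\mathbb E_\mu\Lambda_A=1$. Put $\Lambda_\emptyset=0$. For $K>1$ define
$$\tau(q,K)=\max_\Pi\sum_{A\in\Pi}P(A)\,\mathbb E_\mu\big[\Lambda_A\,\mathbb I[\Lambda_A>K]\big],$$
where $\Pi$ ranges over partitions of $\{0,1\}^N$ into at most $2^{q+1}$ cells.

**Lemma 4.** *For every $K>1$ and integer $1\le m\le M$, every player wins with probability at most*
$$\tau(q,K)+3\sqrt{KqL/m}+2mqT/M.$$

**Proof.** We may assume that the player is deterministic and that $K\le m$. Let $\psi_A=\Lambda_A\mathbb I[\Lambda_A\le K]$, so that $\mathbb E_\mu\psi_A^2\le K$. Split $[M]$ into groups with sizes between $m$ and $2m$.

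A *transcript* $\pi$ is a list of $q$ queries and their answers. There are at most $2^{q(L+1)}\le e^{2qL}-1$ transcripts. For a group $B$, let $A_{\pi,B}$ be the set of $z$ on which every query in $\pi$ gives its listed answer without reading any $h_j$ with $j\in B$. This set is determined by $(h_j)_{j\notin B}$. Define
$$\Delta_B=\max\Big\{0,\ \max_\pi\Big(\mathbb E_\mu\psi_{A_{\pi,B}}-\frac1{|B|}\sum_{j\in B}\psi_{A_{\pi,B}}(h_j)\Big)\Big\}.$$
Conditioning on $(h_j)_{j\notin B}$ and applying Lemma 14 in Appendix A gives $\mathbb E\Delta_B\le2\sqrt{KqL/m}$.

Now fix $H$. The player is a decision tree with $2^q$ leaves, each consisting of a transcript $\pi$ and a guess $j_\pi$. For each $B$, the sets $A_{\pi,B}$ of these leaves are disjoint. Let $R_B$ be the complement of their union. If $z\in R_B$, then the run on $z$ reads a member of $B$. Hence each $z$ lies in at most $qT$ of the sets $R_B$, and
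$$\sum_B\frac{|B|}{M}P(R_B)\le\frac{2mqT}{M}.$$

We have $P_h(A)\ge P(A)\psi_A(h)$ and $\psi_A\le K$. Summing over the leaves,
$$\begin{aligned}\mathbb P(\text{lose}\mid H,\ J\in B)&\ge\sum_\pi\frac1{|B|}\sum_{j\in B\setminus\{j_\pi\}}P_{h_j}(A_{\pi,B})\\&\ge\sum_\pi P(A_{\pi,B})\Big(\mathbb E_\mu\psi_{A_{\pi,B}}-\Delta_B-\frac Km\Big)\\&\ge1-P(R_B)-\tau(q,K)-\Delta_B-\frac Km.\end{aligned}$$
The last step uses the partition formed by $R_B$ and the sets $A_{\pi,B}$. Average over $B$ and $H$, and use $K/m\le\sqrt{KqL/m}$. ∎

**Lemma 5.** *Let $s=8p\gamma^2/\alpha$. If $T=0$, $\ln K\ge20$, $1\le q\le(\ln K)/(40s)$ and $M\ge900KqL$, then every player wins with probability at most $1/5$.*

**Proof.** Fix a partition $\Pi$ with at most $2^{q+1}$ cells. Draw $h\sim\mu$ and $Z\sim P_h$, and let $W$ be the cell containing $Z$. We measure information in nats. Lemma 15 in Appendix A gives $I(W;h)\le sI(W;Z)\le2sq$. Since $x\ln x\ge-1$,
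$$I(W;h)=\sum_{A\in\Pi}P(A)\,\mathbb E_\mu[\Lambda_A\ln\Lambda_A]\ge\ln K\sum_{A\in\Pi}P(A)\,\mathbb E_\mu\big[\Lambda_A\mathbb I[\Lambda_A>K]\big]-1.$$
Thus $\tau(q,K)\le(2sq+1)/\ln K\le1/10$. Apply Lemma 4 with $m=M$. ∎

**Proof of Theorem 3.** Fix a language of length at most $L$. Let $p_0=1/(C_0\lambda_+)$, where $C_0\ge2$ is a large universal constant. Consider any $p>0$, $\alpha\in(0,1/2)$ and $\beta\in(0,1]$ with
$$p\le p_0,\qquad\beta p\gamma=8\epsilon,\qquad\eta/4\le\alpha\beta\le\eta/2.\tag{1}$$
We claim that some class of VC dimension at most $d$ requires at least
$$q_0=\frac d{40s}=\frac{d\alpha\beta}{2560\,\epsilon\gamma}\ \ge\ \frac{d\eta}{10240\,\epsilon\gamma}\tag{2}$$
queries. Suppose instead that $q=\lfloor q_0\rfloor$ queries suffice for every such class. We have $q\ge1$ because $\epsilon\le c\eta$, and $q\le d/\epsilon^2$ because $\gamma\ge16\epsilon$. Set
$$K=e^{d+20},\qquad M=\lceil900KqL\rceil,\qquad N=\lceil2d/\epsilon^4\rceil.$$
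Lemma 5 applies with these values. Also $4NM=O(d^2e^dL/\epsilon^6)$, so for $C_0$ large enough,
$$NMp^d\le1/4.\tag{3}$$

We turn the game into a learning problem. The marginal gives mass $1-\beta$ to the point $0$ and mass $\beta/N$ to each of $1,\dots,N$. The point $0$ has label $0$, and the point $i$ has label $Z_i$. The class is $\mathbb C_H=\{h_1,\dots,h_M\}$, extended by $0$ outside $[N]$.

The unlabeled pool is independent of $(H,J,Z)$. Once it is fixed, the queries are at most $2^L$ functions of $Z$. So a player can run the learner for $\mathbb C_H$, obtain $\hat h$, and guess the $j$ minimizing $\mathrm{dist}(\hat h,h_j)$, the normalized Hamming distance on $[N]$. If $\mathrm{VC}(\mathbb C_H)>d$, the player uses $\hat h=0$.

For $c$ small enough, each of the following events has probability at most $1/16$.

(i) *$\mathrm{VC}(\mathbb C_H)>d$.* A shattered set of size $d+1$ lies in $[N]$, and its $d+1$ subsets of size $d$ are cut out by distinct $h_j$. By (3), the probability is at most $(NMp^d)^{d+1}\le1/16$.

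(ii) *$\mathrm{err}(h_J)>\eta$.* Here $\mathrm{err}(h_J)=\frac\beta N\sum_i\xi_i$ has mean at most $\eta/2$. Hoeffding's inequality bounds the probability by $e^{-N\eta^2/2}$.

(iii) *Some $j\ne J$ has $\mathrm{dist}(h_j,h_J)\le p/2$.* Each coordinate differs with probability $2p(1-p)\ge p$, so a Chernoff bound gives $Me^{-pN/8}$. This is small because $p\ge8\epsilon$ and, by (3), $M\le\epsilon^{-d}$.

(iv) *$\mathrm{err}(\hat h)-\mathrm{err}(h_J)<\beta\gamma\,\mathrm{dist}(\hat h,h_J)-\epsilon$.* Fix $H$, $J$, the unlabeled pool and the learner's coins. There are then at most $2^q$ possible outputs $g$, and this list does not depend on $\xi$. Each satisfies
$$\mathrm{err}(g)-\mathrm{err}(h_J)\ge\frac\beta N\sum_{i\in[N]:\,g(i)\ne h_J(i)}(1-2\xi_i).$$
The right side has mean $\beta\gamma\,\mathrm{dist}(g,h_J)$. Hoeffding's inequality and a union bound give probability at most $2^qe^{-N\epsilon^2/2}\le(2/e)^{d/\epsilon^2}$.

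Outside (i) and (ii), the learner's guarantee applies. So with probability at least $2/3-4/16>1/5$, none of the four events occurs and $\mathrm{err}(\hat h)\le\mathrm{err}(h_J)+\epsilon$. Then $\mathrm{dist}(\hat h,h_J)\le2\epsilon/(\beta\gamma)=p/4$, while every other $h_j$ is at distance more than $p/4$ from $\hat h$. The player therefore wins. This contradicts Lemma 5 and proves the claim.

It remains to choose the parameters in (1). First take $\beta=1$, $\alpha=\eta/2$ and $p=8\epsilon/\gamma$. Then $p\le16\epsilon\le p_0$ because $\lambda_+\le c/\epsilon$, and (2) gives $\Omega(d\eta/\epsilon)$.

Next, if $\eta p_0\ge16\epsilon$, take $\beta=\eta$, $p=p_0$ and $\gamma=8\epsilon/(\eta p_0)\le1/2$. Then $\alpha\ge1/4$, so (1) holds, and (2) gives $\Omega(d\eta^2p_0/\epsilon^2)$. If instead $\eta p_0<16\epsilon$, then $d\eta^2p_0/\epsilon^2<16d\eta/\epsilon$, and the first choice gives both terms. ∎

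**Note:** The proof uses the language only through the number of functions of $Z$ that it induces on a fixed unlabeled pool. Since $Z$ determines $\mathcal D_{XY}$, the bound also holds when the expert knows the target distribution exactly. The same observation gives the following corollary, in which the pool size is unlimited.

**Corollary 6.** *Let $\eta<1/2$ and $0<\epsilon\le c\eta$.*

*(a) For $d\ge\log_2(1/\epsilon)$, some class of VC dimension at most $d$ requires $\Omega(d\eta^2/\epsilon^2)$ queries when a query may be any Boolean circuit with at most $2^d$ binary gates applied to the labels.*

*(b) For $d\ge15$, some class of VC dimension at most $d$ requires $\Omega(d\eta^2/\epsilon^{2-14/d})$ queries of the form "is $\sum_iw_iy_i\ge t$?" with arbitrary real $w_i,t$.*

*In both cases the queries may be chosen with full knowledge of the class and the unlabeled pool.*

**Proof.** On the distributions above, every label is $0$ or a coordinate of $Z$. In (a), a query is therefore a circuit with at most $2^d$ gates on $N$ variables. Counting circuits, we may take $L=O(2^d\log(2^d+N))$, which gives $\lambda_+=O(1)$. In (b), a query is a threshold function on $\{0,1\}^N$, and there are at most $2^{N^2}$ of these (Muroga, 1971). Taking $L=N^2$ gives $\lambda_+\le2\epsilon^{-14/d}$. Both values are in the range of Theorem 3 for $c$ small enough. ∎

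Part (b) includes the threshold statistical queries of Kontonis et al. (2024b), since a sum $\sum_i\phi(x_i,y_i)$ is affine in binary labels.

### 3.2 Upper Bound

Balcan and Hanneke (2012) use class-conditional queries to label a sample at a cost proportional to its number of noisy points. We do the same with a smaller sample, which suffices only to compare classifiers that are close to each other. The remaining comparisons go to the expert in one question.

A *multiple-choice question* lists labelings $g_1,\dots,g_R$ of the pool and numbers $a_1,\dots,a_R$, which we call handicaps. Its answer is the first index $t$ minimizing $\mathrm{err}_U(g_t)+a_t$. To keep the list short, we measure closeness only on the mistakes of one good classifier. This replaces a cover of size about $(1/r)^d$ by one of size about $(\eta/r)^d$.

Assume $0<\epsilon\le\eta<1/2$, and let $n=\lceil Cd/\epsilon^2\rceil$. By fact (F1) in Appendix A, with probability at least $0.9$,
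$$|\mathrm{err}_U(h)-\mathrm{err}(h)|\le\epsilon/4\quad\text{for all }h\in\mathbb C.\tag{4}$$
Fix such a pool. Let $V\subseteq\mathbb C$ contain one classifier for each labeling of $U$ that $\mathbb C$ realizes. By Sauer's lemma, $\ln|V|\le D:=d\ln(en/d)=O(d\log(1/\epsilon))$. Let $h^*\in V$ minimize $\mathrm{err}_U$, so that $\mathrm{err}_U(h^*)\le2\eta$. Let $u$ be the uniform measure on $[n]$.

> **Algorithm 1: Label, Cluster, and Ask**
>
> **Input:** the pool $U$; the set $V$; a radius $r\in[\epsilon,4\eta]$.
>
> 1. Draw $m=\lceil CDr/\epsilon^2\rceil$ indices i.i.d. from $u$, and let $\hat u$ be their empirical measure. Obtain their labels with Subroutine 1.
> 2. Let $h_0\in V$ have the smallest error under $\hat u$. Write $E=\{i:h_0(x_i)\ne y_i\}$ and $F_h=\{i:h(x_i)\ne h_0(x_i)\}$. Put $\hat\rho(h,g)=\hat u(E\cap(F_h\triangle F_g))$.
> 3. Let $G\subseteq V$ be a maximal set whose pairwise $\hat\rho$-distances exceed $r$. Assign to each $h\in V$ a center $g(h)\in G$ with $\hat\rho(h,g(h))\le r$.
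> 4. For each $h\in V$, with $g=g(h)$, compute
> $$\hat\Delta(h)=u(F_h)-u(F_g)-2\big(\hat u(E\cap F_h)-\hat u(E\cap F_g)\big).$$
> 5. Ask the multiple-choice question with options $g\in G$ and handicaps $a_g=\min\{\hat\Delta(h):g(h)=g\}$. Skip the question if $|G|=1$.
>
> **Output:** a classifier attaining the minimum in $a_g$ for the selected $g$.

The learner does not know $E$, but Steps 2–4 use it only on the labeled sample. The subroutine is the weighted majority algorithm of Littlestone and Warmuth (1994), run with the Find-Mistake step of Balcan and Hanneke.

> **Subroutine 1: Label-All**
>
> **Input:** a set $S\subseteq[n]$. Give each $h\in V$ weight $1$, and repeat the following.
>
> 1. Let $f$ be the weighted majority vote. For $\ell=0,1$, ask whether $\{i\in S:f(x_i)\ne\ell\}$ contains an example with label $\ell$.
> 2. If both answers are no, label the remaining members of $S$ by $f$ and stop.
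> 3. Otherwise locate such an $i$ by bisection, record $y_i$, and remove $i$ from $S$. Halve the weight of every $h$ with $h(x_i)\ne y_i$.

**Lemma 7.** *If some $h\in V$ makes at most $k$ mistakes on $S$, then Subroutine 1 returns the true labels of $S$ using $O((1+k+\ln|V|)\log n)$ class-conditional queries.*

**Proof.** Every returned label was either found in Step 3 or certified in Step 2. Each execution of Step 3 multiplies the total weight by at most $3/4$. No example is used twice, so the weight of $h$ stays at least $2^{-k}$. After $t$ executions, $2^{-k}\le|V|(3/4)^t$. Each iteration costs $O(\log n)$ queries. ∎

**Lemma 8.** *With probability at least $0.9$ over the sample in Step 1, the following hold.*

*(a) Both $h^*$ and $h_0$ have error at most $4\eta$ under $\hat u$.*

*(b) $|G|\le e(d+1)(8e\eta/r)^d$, and $|G|=1$ if $r=4\eta$.*

*(c) $|\mathrm{err}_U(g(h))+\hat\Delta(h)-\mathrm{err}_U(h)|\le\epsilon/4$ for all $h\in V$.*

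**Proof.** By a Chernoff bound, (a) fails with probability at most $e^{-2\eta m/3}$, and $\eta m\ge CD$.

Given (a), all $\hat\rho$-distances are at most $\hat u(E)\le4\eta$. So $|G|=1$ if $r=4\eta$ or $\hat u(E)=0$. Otherwise, distinct members of $G$ disagree with probability more than $r/(4\eta)$ under $\hat u(\cdot\mid E)$. Haussler's bound (F2) gives (b).

For (c), first fix any triple $h_0,h,g\in V$, define $E,F_h,F_g$ from it, and let $\rho=u(E\cap(F_h\triangle F_g))$. If $\rho>2r$, then $\hat\rho(h,g)>r$ except with probability $e^{-mr/4}$. If $\rho\le2r$, consider
$$w(i)=\mathbb I[i\in E\cap F_h]-\mathbb I[i\in E\cap F_g].$$
It satisfies $|w|\le1$ and $\mathbb E_uw^2=\rho\le2r$. By Bernstein's inequality and $\epsilon\le r$, we have $|\mathbb E_{\hat u}w-\mathbb E_uw|\le\epsilon/8$ except with probability $2e^{-m\epsilon^2/(320r)}$.

Both $mr$ and $m\epsilon^2/r$ are at least $CD$, and there are at most $e^{3D}$ triples. So for $C$ large, with probability at least $0.9$, these conclusions hold for all triples and (a) holds too. In particular, they hold for the $h_0$ chosen in Step 2. Since $\hat\rho(h,g(h))\le r$, each pair $(h,g(h))$ falls in the second case.

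Finally, $h$ errs exactly on $E\triangle F_h$, so
$$\mathrm{err}_U(h)-\mathrm{err}_U(g)=u(F_h)-u(F_g)-2\,\mathbb E_uw.$$
Comparing this with Step 4 gives (c). ∎

**Theorem 9.** *Let $0<\epsilon\le\eta<1/2$.*

*(a) If $r\in[\epsilon,4\eta]$ and $L\ge(C\eta/r)^d/\epsilon^2$, then $\mathrm{QC}^*(L,d,\eta,\epsilon)=O\big(\frac{d\eta r}{\epsilon^2}\log^2\frac d\epsilon\big)$. For $r=4\eta$, it suffices that $L\ge Cd/\epsilon^2$.*

*(b) If $L\ge(C/\epsilon)^d/\epsilon^2$, then $\mathrm{QC}^*(L,d,\eta,\epsilon)=O(d\log(1/\epsilon))$.*

**Proof.** (a) With probability at least $0.8$, both (4) and the conclusions of Lemma 8 hold. The output of Algorithm 1 minimizes $\mathrm{err}_U(g(h))+\hat\Delta(h)$ over $h\in V$. By Lemma 8(c), its error on the pool is at most $\mathrm{err}_U(h^*)+\epsilon/2$. By (4), its excess error is at most $\epsilon$.

Let $R=\lfloor e(d+1)(8e\eta/r)^d\rfloor$. Step 1 uses $O((D+\eta m)\log n)$ queries by Lemma 7, and Step 5 uses at most $\lceil\log_2R\rceil$. Since $\eta r\ge\epsilon^2$, the total is as claimed. We halt the algorithm if it exceeds this budget or if $|G|>R$.

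Pad the list to $R$ options by repetition. Each option takes $n$ bits, and each handicap is a multiple of $1/(nm)$ in $[-3,3]$. So the language does not depend on $\mathbb C$ and has length $O(Rn)\le(C\eta/r)^d/\epsilon^2$. For $r=4\eta$ we omit the multiple-choice question, and the length is at most $n+1$.

(b) Take a maximal subset of $V$ whose members pairwise disagree on more than an $\epsilon/2$ fraction of the pool. By (F2) it has at most $e(d+1)(4e/\epsilon)^d$ members, and one of them has error at most $\mathrm{err}_U(h^*)+\epsilon/2$ on the pool. Ask one multiple-choice question with these options and zero handicaps, and apply (4). ∎

**Proof of Theorem 2.** Since $d\ge\log_2(1/\epsilon)$, we have $\epsilon^{-1/d}\le2$. In the first case, the lower bound is Theorem 3 with $\lambda_+\le64\lambda$. The upper bound is Theorem 9(a) with $r=\min\{4\eta,\max\{\epsilon,4C\eta/\lambda\}\}$.

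In the second case, the upper bound is Theorem 9(b). For the lower bound, take all labelings of $d$ equally likely points, without noise. By Hoeffding's inequality, any classifier has error at most $1/4$ for at most an $e^{-d/8}$ fraction of the targets. Hence $2^qe^{-d/8}\ge2/3$, and $q=\Omega(d)$ for every language. ∎

**Note:** For $d<\log_2(1/\epsilon)$, Theorems 3 and 9 still match up to logarithms and a factor $\epsilon^{-8/d}$ wherever both apply.

## 4 Bounded Noise

We now turn to stochastic labels. The family $\mathrm{BN}(\mathbb C,\alpha)$ consists of the distributions for which some $h^*\in\mathbb C$ has $\mathbb P(Y\ne h^*(X)\mid X)\le\alpha$ almost surely. Balcan and Hanneke (2012) found that class-conditional queries save essentially a factor of $\alpha$ in this model. In the worst case, no short query saves more.

**Theorem 10.** *Let $\alpha\in(0,1/2)$, $0<\epsilon\le(1-2\alpha)/8$ and $d\ge C\log(1/\epsilon)$. For every language $\mathcal Q$ of length at most $2^{d/2}$, some class $\mathbb C$ of VC dimension at most $d$ has*
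$$\mathrm{QC}_{\mathcal Q}(\epsilon,\mathbb C,\mathrm{BN}(\mathbb C,\alpha))=\Omega\left(d+\frac{d\alpha}{(1-2\alpha)\epsilon}\right).$$
*Class-conditional queries attain this bound up to logarithmic factors for every such class.*

We prove the lower bound in a more flexible form. Let $\mathbb D(\mathbb C,\alpha,\beta)$ be the family of distributions of the following kind. For some $h^*\in\mathbb C$, the point $0$ has mass $1-\beta$ and label $h^*(0)$, and at every other point $x$ the label $h^*(x)$ is flipped with probability $\alpha$.

**Lemma 11.** *Let $\beta\in(0,1]$, $0<8\epsilon\le\beta\gamma$ and $d\ge C\log(1/\epsilon)$. For every language $\mathcal Q$ of length at most $2^{d/2}$, some class $\mathbb C$ with $|\mathbb C|\le2^d$ has $\mathrm{QC}_{\mathcal Q}(\epsilon,\mathbb C,\mathbb D(\mathbb C,\alpha,\beta))\ge\lfloor c\,d\alpha\beta/(\epsilon\gamma)\rfloor$.*

**Proof.** Put $p=4\epsilon/(\beta\gamma)$, $M=2^d$, $K=2^{d/4}$ and $L=2^{d/2}$. Let $q=\lfloor(\ln K)/(40s)\rfloor$, which has the stated form. We may assume $q\ge1$. Since $q\le d/\epsilon^2$, the conditions of Lemma 5 hold for $C$ large. Suppose that $q$ queries suffice for every class of size at most $2^d$.

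Use the marginal and the random class $\mathbb C_H$ from the proof of Theorem 3, with target $h_J$. Now flip the label of each nonzero pool example independently with probability $\alpha$. Take $N$ so large that event (iii) of that proof has probability at most $1/16$, and that the pool repeats a nonzero point with probability at most $1/16$.

Condition on an unlabeled pool without such repeats, and on the entries of $H$ outside the pool. What remains is the identification game on the nonzero pool points. Hence any guess of $J$ is correct with overall probability at most $1/5+1/16$.

On the other hand, every $g$ has $\mathrm{err}(g)-\mathrm{err}(h_J)\ge\beta\gamma\,\mathrm{dist}(g,h_J)$. So a successful learner has $\mathrm{dist}(\hat h,h_J)\le p/4$. Guessing the nearest $h_j$ is then correct with probability at least $2/3-1/16$, a contradiction. ∎

**Proof of Theorem 10.** For the lower bound, combine Lemma 11 at $\beta=1$ with the noise-free bound $\Omega(d)$ from the proof of Theorem 2.

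For the upper bound, take $n=\lceil Cd\log(1/\epsilon)/(\epsilon\gamma)\rceil$. By (F3) and Markov's inequality, empirical risk minimization on the pool has excess error at most $\epsilon$ with probability at least $0.9$. Also with probability at least $0.9$, the classifier $h^*$ makes at most $10\alpha n$ mistakes on the pool. By Lemma 7 and Sauer's lemma, $O((d\log n+\alpha n)\log n)$ queries then reveal every label. ∎

### 4.1 Tsybakov Noise

Fix $\kappa>0$. Let $\mathrm{TN}(\mathbb C,\kappa)$ consist of the distributions whose Bayes classifier lies in $\mathbb C$ and which satisfy $\mathbb P\big(|2\,\mathbb P(Y=1\mid X)-1|\le t\big)\le t^\kappa$ for all $t\in(0,1]$.

**Corollary 12.** *Let $0<\epsilon\le2^{-\kappa-4}$ and $d\ge C\log(1/\epsilon)$. For every language $\mathcal Q$ of length at most $2^{d/2}$, some class of VC dimension at most $d$ has*
$$\mathrm{QC}_{\mathcal Q}(\epsilon,\mathbb C,\mathrm{TN}(\mathbb C,\kappa))=\Omega_\kappa\big(d/\epsilon+d/\epsilon^{2/(1+\kappa)}\big).$$

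**Proof.** For $\beta=\gamma^\kappa$ we have $\mathbb D(\mathbb C,\alpha,\beta)\subseteq\mathrm{TN}(\mathbb C,\kappa)$. Apply Lemma 11 with $\gamma=1/2$ and with $\gamma=(8\epsilon)^{1/(1+\kappa)}$, and take the larger bound. In both cases $\alpha\ge1/4$. ∎

Hanneke and Yang (2015) show that label requests achieve this rate up to logarithmic factors for every class of VC dimension $d$. They are therefore minimax optimal, up to such factors, among all short queries.

## 5 Queries That Inspect the Features

A lower bound for a fixed, explicit class must limit the expert's access to it, since otherwise she could simply be asked for its best member. We consider one natural limit. Let $\mathcal X=\{0,1\}^M$ carry the uniform distribution, and let $\mathbb C$ consist of the $M$ decision stumps $x\mapsto x(j)$. The label is the value of an unknown stump, flipped with probability $\alpha$. A query may use all labels of the pool and may adaptively read $T$ features, each on the entire pool.

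**Theorem 13.** *Fix $\alpha\in(0,1/2)$, $0<\epsilon<\gamma/4$ and $\theta\in(0,1)$. Suppose there are at most $2^L$ such queries, where $L\ge1$ and $L(T+1)\le M^\theta$. Then for any pool size, as $M\to\infty$, the query complexity is at least*
$$(1-\theta-o(1))\,\frac{\log_2M}{(1-2\alpha)^2}.$$

**Proof.** Choose the target $J$ uniformly. The $M$ feature columns of the pool and its label vector form the identification game with $p=1/2$. A classifier with excess error at most $\epsilon$ disagrees with the target with probability less than $1/4$. Distinct stumps disagree with probability $1/2$, so such a classifier determines $J$.

Fix $0<\zeta<(1-\theta)/3$, and suppose $(q+1)\gamma^2\le(1-\theta-3\zeta)\log_2M$. Put $v=\zeta(1+\zeta)\gamma^2<1$. Hypercontractivity (F4) gives $\mathbb E_\mu\Lambda_A^{1+\zeta}\le P(A)^{-v}$ for nonempty $A$. With $K=M^{1-\theta-\zeta}$, concavity yields
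$$\tau(q,K)\le K^{-\zeta}\max_\Pi\sum_{A\in\Pi}P(A)^{1-v}\le K^{-\zeta}\,2^{(q+1)v}\le M^{-\zeta^2}.$$
Apply Lemma 4 with $m=\lceil M^{1-\zeta/2}/(T+1)\rceil$. We have $KqL/m\le qM^{-\zeta/2}$ and $mqT/M\le q(M^{-\zeta/2}+M^{\theta-1})$. Since $q=O(\log M)$, the winning probability tends to $0$. As $\zeta$ can be arbitrarily small, the theorem follows. ∎

By Shannon's random coding theorem, $(1+o(1))\log_2M/(1-H_2(\alpha))$ random labeled examples suffice for this problem, where $H_2$ is the binary entropy. Pinsker's inequality gives $1-H_2(\alpha)\ge\gamma^2/(2\ln2)$. So when $L(T+1)=M^{o(1)}$, no query language improves on passive learning here by more than a factor $2\ln2+o(1)\approx1.39$.

## 6 Conclusions

We have characterized, up to logarithmic factors, the agnostic query complexity of the best query language as a function of its length. For $d\ge\log_2(1/\epsilon)$, class-conditional queries are optimal among all queries of length $2^{O(d)}$. Adding one multiple-choice question makes them optimal at greater lengths as well.

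Our lower bounds concern the worst class of a given VC dimension. Larger savings under noise must therefore come from the structure of a particular class or distribution, or from an expert who knows something about the best classifier beyond the labels. Determining which natural classes admit such savings, with queries that are easy to answer, remains open.

## Appendix A. Useful Facts

We use four published results. In the first three, $\mathbb C$ has VC dimension at most $d$.

**(F1)** (Talagrand, 1994.) With probability at least $0.9$, $\sup_{h\in\mathbb C}|\mathrm{err}_U(h)-\mathrm{err}(h)|\le C\sqrt{d/n}$.

**(F2)** (Haussler, 1995.) If the members of $G\subseteq\mathbb C$ pairwise disagree with probability more than $t\in(0,1]$ under some distribution, then $|G|\le e(d+1)(2e/t)^d$.

**(F3)** (Massart and Nédélec, 2006.) Under $\mathrm{BN}(\mathbb C,\alpha)$, if $n\gamma^2\ge d$, then empirical risk minimization has expected excess error at most $C\frac d{n\gamma}\big(1+\ln\frac{n\gamma^2}d\big)$.

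**(F4)** (The Bonami–Beckner inequality; see O'Donnell, 2014.) For $p=1/2$, every set $A$ and every $\zeta>0$,
$$\big(\mathbb E_{h\sim\mu}P_h(A)^{1+\zeta}\big)^{1/(1+\zeta)}\le P(A)^{1/(1+\gamma^2\zeta)}.$$

**Lemma 14.** *Let $f_1,\dots,f_R$ be nonnegative functions with $\mathbb E_\mu f_t^2\le K$. Let $\bar f_t$ be the average of $f_t$ over a common sample of at least $m$ independent draws from $\mu$. Then*
$$\mathbb E\max\Big\{0,\ \max_t(\mathbb E_\mu f_t-\bar f_t)\Big\}\le\sqrt{2K\ln(R+1)/m}.$$

**Proof.** For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\mathbb Ee^{a(\mathbb E_\mu f_t-\bar f_t)}\le e^{a^2K/(2m)}$ for every $a>0$. By Jensen's inequality, the expected maximum is at most $\ln(R+1)/a+aK/(2m)$. Optimize over $a$. ∎

The last lemma is a strong data processing inequality. The passage from one coordinate to many is standard (Ahlswede and Gács, 1976; Anantharam et al., 2013).

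**Lemma 15.** *Let $h\sim\mu$ and $Z\sim P_h$, and let $W$ be a function of $Z$. Then $I(W;h)\le s\,I(W;Z)$, where $s=8p\gamma^2/\alpha$.*

**Proof.** Consider one coordinate $i$, and let $\bar p=\mathbb P(Z_i=1)=\alpha+p\gamma$. Put $a=\mathbb P(h(i)=1\mid Z_i=1)$ and $b=\mathbb P(h(i)=1\mid Z_i=0)$. Then
$$a=\frac{p(1-\alpha)}{\bar p},\qquad1-b=\frac{(1-p)(1-\alpha)}{1-\bar p},\qquad a-b=\frac{p(1-p)\gamma}{\bar p(1-\bar p)}.$$
For $t\in[0,1]$ let $w=ta+(1-t)b$. Define $f(t)=\mathrm{kl}(w\,\|\,p)$ and $g(t)=\mathrm{kl}(t\,\|\,\bar p)$, where $\mathrm{kl}$ is the binary relative entropy. Both functions and their first derivatives vanish at $t=\bar p$. Since $w\ge ta$ and $1-w\ge(1-t)(1-b)$, for $0<t<1$ we have
$$\frac{f''(t)}{g''(t)}=\frac{(a-b)^2\,t(1-t)}{w(1-w)}\le\frac{(a-b)^2}{a(1-b)}=\frac{p(1-p)\gamma^2}{\bar p(1-\bar p)(1-\alpha)^2}\le s.$$
The last step uses $\bar p\ge\alpha$, $1-\bar p\ge(1-p)(1-\alpha)$ and $\alpha<1/2$. Thus $f\le sg$.

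Let $W'$ be any variable that is independent of $h(i)$ given $Z_i$. Substituting $t=\mathbb P(Z_i=1\mid W')$ and averaging gives $I(W';h(i))\le s\,I(W';Z_i)$. This applies to $W'=(W,Z_{<i})$.

The pairs $(h(i),Z_i)$ are independent across $i$. In particular, given $Z_{<i}$, the first $i-1$ coordinates $h_{<i}$ are independent of $(W,h(i))$. Therefore
$$I(W;h)=\sum_iI(W,h_{<i};h(i))\le\sum_iI(W,Z_{<i};h(i))\le s\sum_iI(W,Z_{<i};Z_i)=s\,I(W;Z).\qquad∎$$
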